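\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{H\!}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Low-rank Models for Large Data Frames\\ without the Sup-norm Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nuclear norm penalization is a standard way to fit a low-rank model to an incomplete data frame. Its guarantees over all bounded matrices, including those of Robin et al.\ \cite{loris} for the \emph{low-rank interaction with sparse additive effects} (LORIS) model, concern an estimator whose entries are confined to an interval. The solvers used on large problems, such as softImpute and \emph{mixed coordinate gradient descent} (MCGD), omit this constraint. We show that the effect of the omission depends on the type of the data. For numerical data, the unconstrained estimator attains the minimax rate up to one logarithmic factor, and its rank is at most a constant times the true rank. This holds for every bounded matrix, with no assumption on coherence, condition number or signal strength. For binary and count data the statement is false: on a complete $n\times n$ table of rank two, the squared error can be of order at least $n^{3/2}$, instead of $n$, whatever the tuning. Continuing the link functions quadratically restores the guarantee for heterogeneous data with additive effects. The main tool is a new restricted strong convexity inequality, proved by a log-determinant coding argument.
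\end{abstract}

\section{Introduction}

Low-rank models are widely used to summarize and impute data frames, that is, incomplete tables whose columns hold numerical, binary or count variables \cite{udell}. A common estimator minimizes a negative log-likelihood on the observed entries plus a multiple of the nuclear norm. With a quadratic loss it is the softImpute estimator \cite{softimpute}. With heterogeneous losses and an $\ell_1$-penalized regression term it is the LORIS estimator of Robin et al.\ \cite{loris}.

The estimator that is analyzed is usually not the one that is computed. Error bounds valid for all bounded low-rank matrices are proved after adding a constraint $\norm{\Theta}_\infty\le a$ to the program \cite{nw,klopp14,lafond,klt17}. This constraint is incompatible with the low-rank updates on which scalable solvers rely. The two halves of \cite{loris} show the difficulty: the statistical theorem uses the constraint, while the MCGD method assumes that it is inactive. The companion paper \cite{mimi} likewise needs it for the theory and drops it in the implementation.

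We study the estimator without this constraint. The assumption that the constraint is inactive turns out to be wrong in general, even for Gaussian data. Whether the error bound survives depends on the growth of the link functions.

\paragraph{Contributions}
Consider an $n\times p$ data frame whose entries are observed with probabilities of order $\pi$.
\begin{itemize}
\item In Section~\ref{sec:problem} we prove an oracle inequality for the unconstrained estimator with strongly convex links. For every bounded matrix of rank $r$, the squared Frobenius error is $\mathcal O(r\max(n,p)\log(n+p)/\pi)$ and every solution has rank $\mathcal O(r)$. This covers softImpute without any modification. It covers binary and count columns once their links are continued quadratically, and it extends to sparse additive effects.
\item In Section~\ref{sec:algo} we show that any approximate solution, clipped once at the end, satisfies the same error bound. This gives a statistical guarantee for MCGD after an explicit number of iterations.
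\item In Section~\ref{sec:counter} we show that the original logistic and Poisson links lose a polynomial factor. For the logistic link, even the fitted probabilities can be suboptimal by a power of the rank, so clipping is no remedy. The constraint on the additive effects, which is cheap to impose, cannot be dropped either.
\end{itemize}

\paragraph{Related work}
Bounds for the constrained estimator go back to \cite{nw,klopp14}. They exist for binary data \cite{davenport}, exponential families \cite{lafond} and sparse components \cite{klt17,loris,mimi}, and their logarithmic factor can be removed \cite{liuweng}. Comparable rates are known for other procedures: one that uses the sampling distribution, assumed known \cite{klt11}, and a version of softImpute that truncates every iterate \cite{klopp15}.

For the unconstrained program, the noiseless case is well understood under incoherence; see \cite{yan} for a recent order-optimal result. With noise, the bound of Cand\`es and Plan \cite{cp} loses a power of the dimension, and a loss of this kind is unavoidable for adversarial noise \cite{ks}. The closest result to ours is that of Chen et al.\ \cite{ccfmy}. For a quadratic loss and an $n\times n$ matrix with coherence $\mu_0$ and condition number $\kappa_0$, they obtain sharp bounds when $\pi n\gtrsim\kappa_0^4\mu_0^2r^2\log^3n$ and the $r$th singular value is well above the noise level. Under those hypotheses their bounds are finer than ours, being entry-wise and proportional to the noise. We need none of those hypotheses. To our knowledge, neither near-optimality nor its failure over all bounded matrices was known for the unconstrained estimator.

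Our main inequality concerns positive semidefinite matrices with a bounded diagonal. Such classes appear in the analysis of the max-norm \cite{fs} and in online matrix prediction \cite{hks}. We borrow the log-determinant potential from online learning \cite{christiano,mht}, the counting of update sequences from sample compression \cite{lw}, and the use of dyadic level sets from proofs of restricted isometry \cite{hr}. The counterexamples use bounded matrices that violate the joint incoherence condition of \cite{clmw}.

\paragraph{Notations:}
Let $[m]=\{1,\dots,m\}$, $N=n+p$, $d=\max(n,p)$ and $\ell=\log N$. The Frobenius, nuclear and operator norms are $\norm{\cdot}_F$, $\norm{\cdot}_\star$ and $\norm{\cdot}$, while $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entry-wise. Singular values are written $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$. The operator $\PO$ sets the entries outside $\Omega$ to zero, and $[\Theta]_a$ is the matrix $\Theta$ with entries clipped to $[-a,a]$. A \emph{line} is a row or a column. Lines are indexed by $u\in[N]$, column $j$ having index $n+j$.

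\section{Problem Formulation}\label{sec:problem}

\paragraph{Heterogeneous Data Model}
Column $j$ of the data frame $Y\in\R^{n\times p}$ has a convex link function $g_j$, and $\E Y_{ij}=g_j'(M^0_{ij})$. The usual links are $x^2/2$ for numerical, $\log(1+e^x)$ for binary and $e^x$ for count data. Given a dictionary $X(1),\dots,X(q)\in\R^{n\times p}$, the LORIS model reads
\[
M^0=f(\alpha^0)+\Theta^0,\qquad f(\alpha)=\sum_{k=1}^q\alpha_kX(k).
\]
The vector $\alpha^0$ holds the additive effects and $\Theta^0$ the interactions. We set $s=\norm{\alpha^0}_0$ and $d_X=\max_k\norm{X(k)}_1$. The case $q=0$, with no additive effects, is allowed.

\paragraph{Estimation Problem}
Let $\Omega$ be the set of observed entries and $\omega_{ij}$ the indicator of $(i,j)\in\Omega$. Define
\[
\cL(M)=\sum_{(i,j)\in\Omega}\{g_j(M_{ij})-Y_{ij}M_{ij}\},\qquad
F(\alpha,\Theta)=\cL(f(\alpha)+\Theta)+\lambda_S\norm{\alpha}_1+\lambda_L\norm{\Theta}_\star .
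\]
We study the solutions of
\begin{equation}\label{eq:opt}
(\hat\alpha,\hat\Theta)\in\argmin_{\norm{\alpha}_\infty\le a,\ \Theta\in\R^{n\times p}}F(\alpha,\Theta).
\end{equation}
The matrix $\Theta$ is free. The constraint on $\alpha$ only adds a clipping to the soft thresholding step of a proximal method. For $q=0$ and $g_j(x)=x^2/2$, problem \eqref{eq:opt} is the softImpute program
\begin{equation}\label{eq:soft}
\min_{\Theta\in\R^{n\times p}}\ \tfrac12\norm{\PO(Y-\Theta)}_F^2+\lambda_L\norm{\Theta}_\star .
\end{equation}

\paragraph{Statistical Guarantees}
We work under the following assumptions.

\begin{assumption}\label{h:bound}
$\norm{\Theta^0}_\infty\le a$ and $\norm{\alpha^0}_\infty\le a$.
\end{assumption}
Nothing else is assumed about $\Theta^0$. In particular it need not have low rank.

\begin{assumption}\label{h:dict}
$q\le np$, $\norm{X(k)}_\infty\le1$ for all $k$, and $\sum_k|X(k)_{ij}|\le\nu$ for all $(i,j)$.
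\end{assumption}

\begin{assumption}\label{h:link}
Each $g_j$ is twice differentiable, with $0<\sigma_-^2\le g_j''(x)\le\sigma_+^2$ for all $x\in\R$.
\end{assumption}
The quadratic link satisfies H\ref{h:link}. The logistic and Poisson links satisfy it only on bounded intervals. For them, set $b=(1+\nu)a$ and replace $g_j$ by its \emph{quadratic continuation}
\begin{equation}\label{eq:cont}
\tilde g_j(x)=g_j(z)+g_j'(z)(x-z)+\tfrac12g_j''(z)(x-z)^2,\qquad z=\max(-b,\min(b,x)).
\end{equation}
This function satisfies H\ref{h:link}. Since $\norm{M^0}_\infty\le b$, we still have $\E Y_{ij}=\tilde g_j'(M^0_{ij})$, so the target is unchanged.

\begin{assumption}\label{h:noise}
The $Y_{ij}$ are independent, and $\E\exp(\gamma|Y_{ij}-\E Y_{ij}|)\le2$ for some $\gamma>0$.
\end{assumption}

\begin{assumption}\label{h:samp}
The $\omega_{ij}$ are independent of each other and of $Y$. Their means satisfy $\pi\le\pi_{ij}\le\mu\pi$, and $\pi d\ge\ell^2$.
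\end{assumption}
The $\pi_{ij}$ are unknown. The two-sided condition is the one under which the rate of \cite{loris} is derived in its Appendix~A.

For $\tau=\lambda_L/\pi$, define
\begin{equation}\label{eq:psi}
\Psi=\min_{r\ge1}\Big\{r\tau^2+\sum_{k>r}\sigma_k(\Theta^0)^2\Big\}+\frac{\lambda_S\norm{\alpha^0}_1}{\pi}.
\end{equation}

\begin{Theorem}\label{th:main}
Assume H\ref{h:bound}--\ref{h:samp}. There are constants $C_0$ and $C_1$, depending only on $(a,\nu,\sigma_-,\sigma_+,\gamma,\mu)$, with the following property. Fix
\begin{equation}\label{eq:tuning}
\lambda_L\ge C_0\sqrt{\pi d\,\ell},\qquad \lambda_S\ge C_0(\pi d_X+\ell).
\end{equation}
Then, with probability at least $1-7/(n+p)$, every solution of \eqref{eq:opt} satisfies
\[
\norm{\hat\Theta-\Theta^0}_F^2+\norm{f(\hat\alpha-\alpha^0)}_F^2\le C_1\Psi
\qquad\text{and}\qquad \rank(\hat\Theta)\le C_1\Psi/\tau^2 .
\]
\end{Theorem}

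The proof is given in Appendix~\ref{app:stat}. If $\Theta^0$ has rank at most $r\ge1$ and equality holds in \eqref{eq:tuning}, the error is at most a constant times
\[
\frac{r\max(n,p)\log(n+p)}{\pi}+s\Big(d_X+\frac{\log(n+p)}{\pi}\Big).
\]
The first term is the one obtained in \cite{loris} with the constraint. The second is no larger than the corresponding term $sd_X\log(n+p)/\pi$ there, up to a constant, when $d_X\ge1$. Our bound on the additive effects is joint with the bound on $\Theta^0$, whereas \cite{loris} also gives a separate one.

The case of \eqref{eq:soft} deserves its own statement. Let $\sigma=1/\gamma$ be the noise level, and apply Theorem~\ref{th:main} to the data divided by $a\vee\sigma$. For $\lambda_L=C_0(a\vee\sigma)\sqrt{\pi d\ell}$ we obtain, with constants depending only on $\mu$,
\begin{equation}\label{eq:softrate}
\norm{\hat\Theta-\Theta^0}_F^2\le C(a\vee\sigma)^2\,\frac{r\max(n,p)\log(n+p)}{\pi},\qquad \rank(\hat\Theta)\le Cr .
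\end{equation}
For fixed $a$ and $\sigma$ and for $r\le\pi\min(n,p)$, the minimax rate is $r\max(n,p)/\pi$ \cite{klt11,klopp15}. Thus softImpute is minimax optimal up to one logarithm, and by \eqref{eq:psi} it adapts to any decay of the singular values.

The rank bound has a further consequence. The nuclear norm of $\Theta$ is the minimum of $(\norm{A}_F^2+\norm{B}_F^2)/2$ over factorizations $\Theta=AB^\top$ \cite{srj}. Hence \eqref{eq:softrate} also holds for the global minimizers of the quadratically regularized factor model of \cite{udell}, as soon as it has $Cr$ factors.

\section{Statistical Accuracy of the MCGD Method}\label{sec:algo}

A solver returns an \emph{$\epsilon$-optimal} pair, that is, a feasible pair whose objective is within $\epsilon$ of the minimum in \eqref{eq:opt}. The objective is not strongly convex, so a guarantee for such pairs needs its own argument.

\paragraph{The Method}
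We use MCGD \cite{loris} in its version with exact partial minimization, with a fixed radius and fixed step sizes. Let $\bar R=(\cL(0)-\inf\cL)/\lambda_L$ and $\Theta^{(0)}=0$. For $t=0,1,\dots$:
\begin{enumerate}
\item Choose $\alpha^{(t)}\in\argmin_{\norm{\alpha}_\infty\le a}F(\alpha,\Theta^{(t)})$.
\item Compute top singular vectors $u,v$ of $G_t=\nabla\cL(f(\alpha^{(t)})+\Theta^{(t)})$. Set $S_t=-\bar Ruv^\top$ if $\norm{G_t}>\lambda_L$, and $S_t=0$ otherwise.
\item Set $\Theta^{(t+1)}=(1-\beta_t)\Theta^{(t)}+\beta_tS_t$, where $\beta_t=2/(t+2)$.
\end{enumerate}

\begin{Theorem}\label{th:algo}
Under the conditions of Theorem~\ref{th:main}, and on the same event:

(i) for every $\epsilon\ge0$, every $\epsilon$-optimal pair $(\alpha,\Theta)$ satisfies
\[
\norm{[\Theta]_a-\Theta^0}_F^2+\norm{f(\alpha-\alpha^0)}_F^2\le C_1(\Psi+\epsilon/\pi);
\]

(ii) for every $T\ge1$, the pair $(\alpha^{(T)},\Theta^{(T)})$ is $\epsilon$-optimal with $\epsilon=C_1(np)^2/(\tau^2T)$.
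\end{Theorem}

The proof is given in Appendix~\ref{app:algo}. Part (i) applies to any solver.

\paragraph{Computation Complexity}
The optimization term $\epsilon/\pi$ is at most of order $r\tau^2$ once $T\ge\pi\min(n,p)^2/(r\ell^2)$. Each iteration needs one top singular pair of a matrix supported on $\Omega$, and one update of $\alpha$. The iterates can be stored in factored form, because an entry is clipped only when it is read.

\section{Counterexamples}\label{sec:counter}

In this section $n=p$, $\pi_{ij}=\pi\ge\ell^2/n$ and $2\le r\le n$. Let $\mathcal M(r)$ be the set of matrices of rank at most $r$ with entries in $[-a,a]$. The positive constants $c$, $c_0$ and $C$ depend only on $a$, and $n$ is larger than a constant depending only on $a$. The proofs are in Appendix~\ref{app:counter}.

All the examples share one mechanism. The matrix $\Theta^0$ vanishes on a small block, and its nuclear norm would be much smaller if that block were filled with large values. The penalty therefore pulls the block away from zero. A loss whose gradient is bounded on one side cannot hold it back.

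\paragraph{Binary and Count Data}
We first solve \eqref{eq:opt} with the original links, without the continuation \eqref{eq:cont}.

\begin{Theorem}\label{th:neg}
Let $q=0$.

(i) Suppose that all entries are Bernoulli with the logistic link, or that all are Poisson with the exponential link. There is $\Theta^0\in\mathcal M(r)$ such that, with probability at least $3/4$, for all $\lambda_L>0$ every solution satisfies
\[
\norm{\hat\Theta-\Theta^0}_F^2\ge
\begin{cases}
c\min\{n^2,\ rn^{3/2}/\sqrt\pi\}&\text{if }\lambda_L\ge c_0\sqrt{\pi n},\\
c\,\pi n^2&\text{otherwise.}
\end{cases}
\]

(ii) Suppose that all entries are Bernoulli with the logistic link $g$. Let $\pi=1$, $C\le r\le n^{1/20}$ and $C\sqrt n\le\lambda_L\le n^{3/5}$. There is $\Theta^0\in\mathcal M(r)$ such that, with probability at least $3/4$, every solution satisfies
\[
\min\big\{\norm{g'(\hat\Theta)-g'(\Theta^0)}_F^2,\ \norm{[\hat\Theta]_a-\Theta^0}_F^2\big\}\ge c\,r^{\log4/\log3}\,\lambda_L^2 .
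\]
\end{Theorem}

By (i), at the usual tuning the mean squared error per entry cannot vanish uniformly unless $\pi n\gg r^2$. With the continuation and under H\ref{h:samp}, $\pi n\gg r\log n$ is enough. In particular, the error bound of \cite{loris} does not extend to the program solved by its algorithm. Part (ii) concerns the fitted probabilities, which are what imputation uses. Since $\log4/\log3>1.26$, their error can exceed the bound $C_1r\lambda_L^2$ of Theorem~\ref{th:main} by a power of the rank.

\paragraph{Gaussian Design}
The next result shows that Theorem~\ref{th:main} cannot be obtained by proving the constraint inactive. It also shows that the constraint on $\alpha$ is needed.

\begin{Proposition}\label{prop:gauss}
Let $g_j(x)=x^2/2$ and let the noise be standard Gaussian.

(i) Let $q=0$ and $\lambda_L=C_0\sqrt{\pi n\ell}$. There is $\Theta^0\in\mathcal M(2)$ such that, with probability at least $3/4$, every solution has $\norm{\hat\Theta}_\infty\ge c\sqrt{\pi n/\ell}$.

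(ii) Let the dictionary be the canonical basis of $\R^{n\times n}$, let $\alpha^0=0$, and let $\lambda_L\ge50\pi\lambda_S>0$. There is $\Theta^0\in\mathcal M(r)$ such that, with probability at least $3/4$, every minimizer of $F$ with no constraint on $\alpha$ or $\Theta$ has $\norm{\hat\Theta-\Theta^0}_F^2\ge c\min\{n^2,\ rn\lambda_L/(\pi\lambda_S)\}$.
\end{Proposition}

\paragraph{Conclusion}
The sup-norm constraint on the low-rank component is unnecessary for numerical data. For binary and count data it cannot simply be dropped, but a quadratic continuation of the links can replace it. We do not know whether the logarithm in \eqref{eq:softrate} can be removed, nor what the exact worst-case errors are in Theorem~\ref{th:neg}.

\appendix

\section{Statistical guarantees}\label{app:stat}

In Appendices~\ref{app:stat}--\ref{app:algo}, $C$ denotes constants that depend only on $(a,\nu,\sigma_-,\sigma_+,\gamma,\mu)$. They do not depend on $C_0$, which is taken sufficiently large and at least $1$. We assume $N\ge8$, since Theorems~\ref{th:main} and~\ref{th:algo} are void otherwise. For a compact singular value decomposition $\Theta=U\Lambda V^\top$, recall from \cite{watson} that
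\begin{equation}\label{eq:subdiff}
\partial\norm{\Theta}_\star=\{UV^\top+W:\ U^\top W=0,\ WV=0,\ \norm{W}\le1\}.
\end{equation}

\subsection{Main tools}

The usual restricted strong convexity inequality has a remainder of order $\sqrt{\pi d\ell}\,\norm{D}_\infty\norm{D}_\star$, where $D$ is the estimation error. It is effective only if $\norm{D}_\infty=\mathcal O(1)$, which Proposition~\ref{prop:gauss} rules out. We work instead with the positive semidefinite $N\times N$ matrix
\[
K(\Theta)=\begin{pmatrix}U\\V\end{pmatrix}\Lambda\begin{pmatrix}U\\V\end{pmatrix}^{\!\top}
=\begin{pmatrix}(\Theta\Theta^\top)^{1/2}&\Theta\\ \Theta^\top&(\Theta^\top\Theta)^{1/2}\end{pmatrix}.
\]
Optimality will force the diagonal of $K(\hat\Theta)$ to be $\mathcal O(\pi d/\lambda_L)$. This bound diverges, but it is sufficient for the following inequality, whose remainder contains no power of the dimension. Let
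\[
\cK_\rho=\{K\in\R^{N\times N}:\ K\succeq0,\ \max_uK_{uu}\le\rho\},\qquad \norm{D}_\Pi^2=\sum_{i,j}\pi_{ij}D_{ij}^2 .
\]

\begin{Proposition}\label{prop:rsc}
Let the $\omega_{ij}$ be independent Bernoulli variables with arbitrary means $\pi_{ij}$. Fix $\rho>0$ and $K^0\in\cK_\rho$. With probability at least $1-1/N$, for all $K\in\cK_\rho$, the upper right $n\times p$ block $D$ of $K-K^0$ satisfies
\begin{align}
\norm{D}_\Pi^2&\le96\norm{\PO D}_F^2+C_\star\rho\,\ell\,\norm{K-K^0}_\star,\label{eq:lower}\\
\norm{\PO D}_F^2&\le96\norm{D}_\Pi^2+C_\star\rho\,\ell\,\norm{K-K^0}_\star,\label{eq:upper}
\end{align}
where $C_\star$ is an absolute constant.
\end{Proposition}

\begin{Lemma}\label{lem:lift}
Let $\Theta,\Theta'\in\R^{n\times p}$, $D=\Theta-\Theta'$ and $r'=\rank(\Theta')$.

(i) $\norm{K(\Theta)-K(\Theta')}_F\le2\sqrt2\norm{D}_F$.

(ii) $2\norm{D}_\star\le\norm{K(\Theta)-K(\Theta')}_\star\le2(\norm{\Theta}_\star-\norm{\Theta'}_\star)+6\sqrt{r'}\norm{D}_F$.

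(iii) Setting line $u$ of $\Theta$ to zero lowers $\norm{\Theta}_\star$ by at least $K(\Theta)_{uu}/2$.
\end{Lemma}

Let $\bar\Theta$ be obtained from $\Theta^0$ by keeping the singular values larger than $\tau$. Write $\bar r=\rank(\bar\Theta)$ and $\Gamma=\Theta^0-\bar\Theta$. By \eqref{eq:psi},
\begin{equation}\label{eq:trunc}
\bar r\tau^2+\norm{\Gamma}_F^2=\sum_k\min\{\sigma_k(\Theta^0)^2,\tau^2\}\le\Psi,\qquad\tau^2\le\Psi .
\end{equation}
Each retained singular value satisfies $\sigma_k\le\sigma_k^2/\tau$. So $K(\bar\Theta)_{uu}$ is at most $1/\tau$ times the squared norm of line $u$ of $\Theta^0$. As $K(\bar\Theta)\succeq0$, this gives
\begin{equation}\label{eq:diag0}
\norm{\bar\Theta}_\infty\le\max_uK(\bar\Theta)_{uu}\le a^2d/\tau .
\end{equation}
Define the observed noise $Z_{ij}=\omega_{ij}(Y_{ij}-\E Y_{ij})$.

\begin{Lemma}\label{lem:noise}
With probability at least $1-5/N$, all of the following hold:

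(a) $\norm{Z}\le\lambda_L/2$;

(b) $\sum_{(i,j)\in L}(\omega_{ij}+Z_{ij}^2)\le C\pi d$ for every line $L$;

(c) $\sum_{i,j}|X(k)_{ij}|(\omega_{ij}+|Z_{ij}|)\le\lambda_S/2$ for every $k\in[q]$;

(d) $\norm{\PO\Gamma}_F^2\le C\pi\Psi$.
\end{Lemma}

\begin{Lemma}\label{lem:prune}
There is a constant $C_2\ge\max(1,a^2)$, not depending on $C_0$, such that the following holds on the event of Lemma~\ref{lem:noise}, with $\rho=4C_2d/\tau$. If $(\alpha,\Theta)$ is $\epsilon$-optimal, one can set at most $\epsilon/(\pi d)$ lines of $\Theta$ to zero and obtain an $\epsilon$-optimal pair $(\alpha,\Theta')$ with $K(\Theta')\in\cK_\rho$. In particular, every solution of \eqref{eq:opt} has $K(\hat\Theta)\in\cK_\rho$.
\end{Lemma}

These four statements are proved in Appendix~\ref{app:tech}.

\subsection{Proof of Theorem~\ref{th:main}}

Let $\rho$ be as in Lemma~\ref{lem:prune}. Then $K(\bar\Theta)\in\cK_\rho$ by \eqref{eq:diag0}. For $C_0^2\ge4C_2$, \eqref{eq:tuning} gives
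\begin{equation}\label{eq:rho}
\rho\,\ell=4C_2\pi d\ell/\lambda_L\le\lambda_L .
\end{equation}
We apply Proposition~\ref{prop:rsc} twice: with this $\rho$ and $K^0=K(\bar\Theta)$, and with diagonal bound $1$ and $K^0=0$. We work on the intersection of these two events with the event of Lemma~\ref{lem:noise}. It has probability at least $1-7/N$.

\paragraph{Upper bound on the observed entries.}
Let $(\alpha,\Theta)$ be any $\epsilon$-optimal pair with $K(\Theta)\in\cK_\rho$. Put
\[
D=\Theta-\bar\Theta,\quad h=\alpha-\alpha^0,\quad M=f(\alpha)+\Theta,\quad\kappa=\norm{K(\Theta)-K(\bar\Theta)}_\star .
\]
Since $\nabla\cL(M^0)=-Z$, H\ref{h:link} gives, for every matrix $M'$,
\begin{equation}\label{eq:breg}
\frac{\sigma_-^2}2\norm{\PO(M'-M^0)}_F^2\le\cL(M')-\cL(M^0)+\ip{Z}{M'-M^0}\le\frac{\sigma_+^2}2\norm{\PO(M'-M^0)}_F^2 .
\end{equation}
The inequality $F(\alpha,\Theta)\le F(\alpha^0,\bar\Theta)+\epsilon$ therefore implies
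\begin{multline*}
\frac{\sigma_-^2}2\norm{\PO(M-M^0)}_F^2\le\frac{\sigma_+^2}2\norm{\PO\Gamma}_F^2+\ip ZD+\ip Z{f(h)}\\
+\lambda_L(\norm{\bar\Theta}_\star-\norm{\Theta}_\star)+\lambda_S(\norm{\alpha^0}_1-\norm{\alpha}_1)+\epsilon .
\end{multline*}
By Lemma~\ref{lem:lift}(ii) and Lemma~\ref{lem:noise}(a),
\[
\ip ZD\le\lambda_L\kappa/4,\qquad\norm{\bar\Theta}_\star-\norm{\Theta}_\star\le3\sqrt{\bar r}\norm{D}_F-\kappa/2 .
\]
By Lemma~\ref{lem:noise}(c), $\ip Z{f(h)}\le\lambda_S\norm h_1/2$. Also $\norm{\alpha^0}_1-\norm\alpha_1\le2\norm{\alpha^0}_1-\norm h_1$. Using Lemma~\ref{lem:noise}(d) and $\lambda_L\sqrt{\bar r}\le\pi\sqrt\Psi$, we obtain
\begin{equation}\label{eq:basic}
\frac{\sigma_-^2}2\norm{\PO(M-M^0)}_F^2+\frac{\lambda_L}4\kappa+\frac{\lambda_S}2\norm h_1\le CQ,
\qquad Q=\pi\Psi+\epsilon+\pi\sqrt\Psi\norm D_F .
\end{equation}

\paragraph{Restricted strong convexity.}
We have $\norm{f(h)}_\infty\le2\nu a$. Moreover, $\norm{\PO f(h)}_1\le\lambda_S\norm h_1$ by Lemma~\ref{lem:noise}(c), and $\pi\norm{f(h)}_1\le\pi d_X\norm h_1\le\lambda_S\norm h_1$. Hence
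\[
\norm{\PO f(h)}_F^2+\pi\norm{f(h)}_F^2\le4\nu a\lambda_S\norm h_1\le CQ .
\]
Since $D=(M-M^0)-f(h)+\Gamma$, it follows that $\norm{\PO D}_F^2\le CQ$. Now \eqref{eq:lower}, \eqref{eq:rho} and \eqref{eq:basic} give
\[
\pi\norm D_F^2\le96\norm{\PO D}_F^2+C_\star\lambda_L\kappa\le CQ .
\]
Solving this quadratic inequality yields $\norm D_F^2\le C(\Psi+\epsilon/\pi)$, and so $Q\le C(\pi\Psi+\epsilon)$. With \eqref{eq:trunc} we conclude that
\begin{equation}\label{eq:final}
\norm{\Theta-\Theta^0}_F^2+\norm{f(h)}_F^2+\pi^{-1}\norm{\PO(M-M^0)}_F^2\le C(\Psi+\epsilon/\pi).
\end{equation}
By Lemma~\ref{lem:prune}, this applies to every solution of \eqref{eq:opt} with $\epsilon=0$. The error bound is proved.

\paragraph{Rank of the solution.}
Let $\hat\Theta=\hat U\hat\Lambda\hat V^\top$ have rank $\hat r\ge1$. Put $\hat M=f(\hat\alpha)+\hat\Theta$, $\delta=\hat M-M^0$ and $W_{ij}=\omega_{ij}(g_j'(\hat M_{ij})-g_j'(M^0_{ij}))$. Optimality in $\Theta$ means that $Z-W\in\lambda_L\partial\norm{\hat\Theta}_\star$. By \eqref{eq:final} and H\ref{h:link}, $\norm W_F^2\le C\pi\Psi$.

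We first bound the lines of $W$. By \eqref{eq:subdiff}, the line $L$ with index $u$ satisfies
\[
\sum_{(i,j)\in L}(Z_{ij}-W_{ij})\hat\Theta_{ij}=\lambda_LK(\hat\Theta)_{uu}\ge0 .
\]
We have $\norm{\hat\Theta-\delta}_\infty\le(1+2\nu)a$. On $\Omega$, H\ref{h:link} gives $W_{ij}\delta_{ij}\ge W_{ij}^2/\sigma_+^2$ and $|\delta_{ij}|\le|W_{ij}|/\sigma_-^2$. Therefore
\[
\sum_LW_{ij}^2\le C\sum_L\big(|Z_{ij}||W_{ij}|+\omega_{ij}|Z_{ij}|+\omega_{ij}|W_{ij}|\big).
\]
Young's inequality and Lemma~\ref{lem:noise}(b) give $\sum_LW_{ij}^2\le C\pi d$.

Next let $G=\hat U\hat V^\top$, and let $x_1,\dots,x_N\in\R^{\hat r}$ be the rows of $\hat U$ followed by those of $\hat V$. Then $G_{ij}=\ip{x_i}{x_{n+j}}$ and $\sum_u\norm{x_u}_2^2=2\hat r$. Set
\[
w_u=\norm{x_u}_2^2+\pi/\ell,\qquad m_{ij}=\max(w_i,w_{n+j}).
\]
For $t>0$, the Gram matrix of the vectors $\mathbf 1\{w_u>t\}\,x_u/\sqrt{w_u}$ belongs to $\cK_1$. Apply \eqref{eq:upper} to it, with $K^0=0$, and integrate over $t\in(0,\infty)$. Since $\min(w_i,w_{n+j})/(w_iw_{n+j})=1/m_{ij}$, the result is
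\[
\sum_{(i,j)\in\Omega}\frac{G_{ij}^2}{m_{ij}}\le96\mu\pi\sum_{i,j}\frac{G_{ij}^2}{m_{ij}}+2C_\star\ell\hat r\le C\ell\hat r ,
\]
where the last step uses $m_{ij}\ge\pi/\ell$ and $\norm G_F^2=\hat r$. On the other hand,
\[
\sum_{i,j}W_{ij}^2m_{ij}\le\sum_{i,j}W_{ij}^2\big(\norm{x_i}_2^2+\norm{x_{n+j}}_2^2+\pi/\ell\big)\le C(\pi d\,\hat r+\pi^2\Psi/\ell).
\]
Finally, $\lambda_L\hat r=\ip{Z-W}G\le\lambda_L\hat r/2+|\ip WG|$. The Cauchy--Schwarz inequality and the last two displays give
\[
\lambda_L^2\hat r\le C\pi d\ell\,\hat r+C\pi^2\Psi .
\]
For $C_0$ large, the first term on the right is at most $\lambda_L^2\hat r/2$. Thus $\hat r\le C\Psi/\tau^2$. \qed

\section{Technical results}\label{app:tech}

\subsection{Proof of Proposition~\ref{prop:rsc}}

By homogeneity we take $\rho=1$. Let $J=\lceil\log_2N\rceil$ and $t_l=2^{-l}$ for $0\le l\le J$. We shall describe each level set of $D$ by a short list of elementary updates. A single potential pays for the updates at all levels, which is why only one logarithm appears.

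\paragraph{The potential.}
Fix $K\in\cK_1$, and set $\Sigma=I+K$ and $P_0=(I+K^0)^{-1}$. For $P\succ0$ let
\[
\phi(P)=\tr(P\Sigma)-\log\det(P\Sigma)-N .
\]
The eigenvalues of $P\Sigma$ are positive, so $\phi(P)\ge0$. The inequality $-\log z\le1/z-1$ gives
\begin{equation}\label{eq:phi0}
\phi(P_0)\le\tr(P_0\Sigma)+\tr\big((P_0\Sigma)^{-1}\big)-2N=\tr\big[(K-K^0)(P_0-\Sigma^{-1})\big]\le\norm{K-K^0}_\star ,
\end{equation}
because $P_0$ and $\Sigma^{-1}$ both lie between $0$ and $I$.

\paragraph{The updates.}
Let $\mathcal V=\{e_i\pm e_{n+j}:i\in[n],j\in[p]\}$. For $v\in\mathcal V$ write $x=v^\top\Sigma v\in[2,6]$ and $y=v^\top P^{-1}v>0$. Start from $P=P_0$ and run the stages $l=0,\dots,J$ in order. In stage $l$, as long as some $v\in\mathcal V$ has $|y-x|>2t_l$, perform the update
\begin{equation}\label{eq:update}
P\leftarrow P+\sign(y-x)\,\theta\,vv^\top,\qquad\theta=t_l/36 .
\end{equation}
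If $y>x+2t_l$, the change in $\phi$ is
\[
\theta x-\log(1+\theta y)\le\theta x-\log(1+\theta(x+2t_l))\le-2\theta t_l+32\theta^2\le-t_l^2/36 .
\]
Here we used $\log(1+z)\ge z-z^2/2$ and $x+2t_l\le8$. If $y<x-2t_l$, then $\theta y\le1/6$, so $P$ remains positive definite. The change in $\phi$ is then
\[
-\theta x-\log(1-\theta y)\le-\theta(x-y)+\theta^2y^2\le-2\theta t_l+36\theta^2=-t_l^2/36 .
\]
Every stage therefore terminates. Let $m_l$ be the number of updates in stage $l$, and let $M_l=m_0+\dots+m_l$. By \eqref{eq:phi0},
\begin{equation}\label{eq:budget}
\sum_{l=0}^Jt_l^2M_l\le\frac43\sum_{l=0}^Jt_l^2m_l\le48\norm{K-K^0}_\star .
\end{equation}

Let $D^l$ be the upper right block of $P^{-1}-P_0^{-1}$ at the end of stage $l$. At that time $|v^\top(P^{-1}-\Sigma)v|\le2t_l$ for all $v\in\mathcal V$. By polarization, $\norm{D^l-D}_\infty\le t_l$. So the set $S_l=\{(i,j):|D^l_{ij}|>2t_l\}$ satisfies
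\begin{equation}\label{eq:sandwich}
\{(i,j):|D_{ij}|>3t_l\}\subset S_l\subset\{(i,j):|D_{ij}|>t_l\}.
\end{equation}

\paragraph{The union bound.}
The set $S_l$ is determined by $K^0$, by $l$, and by the list of the first $M_l$ updates. It is empty if $M_l=0$. There are $4np(J+1)\le N^3$ possible updates \eqref{eq:update} and $J+1\le N$ values of $l$. Hence, for each $m\ge1$, there is a deterministic family $\mathcal S_m$ of at most $N^{4m}$ sets, not depending on $K$, which contains $S_l$ whenever $M_l=m$.

For a set $S$ write $\omega(S)=\sum_S\omega_{ij}$ and $\pi(S)=\sum_S\pi_{ij}$. Since $1-e^{-1}\ge1/2$ and $e-1\le2$,
\[
\E e^{\pi(S)/2-\omega(S)}\le1,\qquad\E e^{\omega(S)-2\pi(S)}\le1 .
\]
By Markov's inequality, outside an event of probability at most $\sum_{m\ge1}2N^{4m}N^{-7m}\le1/N$, all $m\ge1$ and all $S\in\mathcal S_m$ satisfy
\begin{equation}\label{eq:count}
\pi(S)\le2\omega(S)+14m\ell,\qquad\omega(S)\le2\pi(S)+14m\ell .
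\end{equation}

\paragraph{Summation over the levels.}
The entries of $D$ lie in $[-2,2]$. For $0\le z\le2$ we have
\begin{equation}\label{eq:dyadic}
z^2\le36\sum_{l=0}^Jt_l^2\mathbf 1\{z>3t_l\}+3t_Jz,\qquad\sum_{l=0}^Jt_l^2\mathbf 1\{z>t_l\}\le\frac43z^2 .
\end{equation}
Indeed, if $z>3t_J$, the first $l$ with $z>3t_l$ has $z\le6t_l$; the second bound is a geometric sum. Also $3t_J\norm D_1\le3N^{-1}\sqrt{np}\norm D_F\le2\norm{K-K^0}_\star$. Combining \eqref{eq:budget}--\eqref{eq:dyadic},
\begin{align*}
\norm D_\Pi^2&\le36\sum_lt_l^2\pi(S_l)+2\norm{K-K^0}_\star\\
&\le72\sum_lt_l^2\omega(S_l)+504\,\ell\sum_lt_l^2M_l+2\norm{K-K^0}_\star
\le96\norm{\PO D}_F^2+C_\star\ell\norm{K-K^0}_\star .
\end{align*}
This is \eqref{eq:lower}. Exchanging the roles of $\pi_{ij}$ and $\omega_{ij}$ gives \eqref{eq:upper}. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

Let $\mathcal H(\Theta)=\left(\begin{smallmatrix}0&\Theta\\\Theta^\top&0\end{smallmatrix}\right)$ and $\Delta=K(\Theta)-K(\Theta')$.

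(i) The nonzero eigenvalues of $\mathcal H(\Theta)$ are $\pm\sigma_k(\Theta)$, with eigenvectors $(u_k,\pm v_k)/\sqrt2$, where $u_k,v_k$ are the singular vectors. So $K(\Theta)/2$ is the Frobenius projection of $\mathcal H(\Theta)$ on the positive semidefinite cone. This projection is $1$-Lipschitz, and $\norm{\mathcal H(D)}_F=\sqrt2\norm D_F$.

(ii) With $O=\mathrm{diag}(I_n,-I_p)$ we have $\mathcal H(D)=(\Delta-O\Delta O)/2$. Hence $2\norm D_\star=\norm{\mathcal H(D)}_\star\le\norm\Delta_\star$. Since $K(\Theta)\succeq0$ and $K(\Theta')$ has rank $r'$, the matrix $\Delta$ has at most $r'$ negative eigenvalues. Therefore $\norm\Delta_\star\le\tr\Delta+2\sqrt{r'}\norm\Delta_F$. It remains to use $\tr K(\Theta)=2\norm\Theta_\star$ and (i).

(iii) Write $\Theta=AB^\top$ with $A=U\Lambda^{1/2}$ and $B=V\Lambda^{1/2}$, so that $\norm A_F^2+\norm B_F^2=2\norm\Theta_\star$. Setting line $u$ to zero amounts to setting one row of $A$ or $B$ to zero, and that row has squared norm $K(\Theta)_{uu}$. The new factors satisfy $\norm{A'B'^\top}_\star\le(\norm{A'}_F^2+\norm{B'}_F^2)/2$. \qed

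\subsection{Proof of Lemma~\ref{lem:noise}}

(a) We use the matrix Bernstein inequality \cite[Theorem 6.2]{tropp}. Let $\xi_e$ be independent, centered, symmetric $N\times N$ matrices with $\E\xi_e^m\preceq\frac{m!}2R^{m-2}V_e$ for all $m\ge2$, and let $v\ge\norm{\sum_eV_e}$. Then the largest eigenvalue of $\sum_e\xi_e$ exceeds $t$ with probability at most $N\exp(-t^2/(2v+2Rt))$.

Take $\xi_{ij}=Z_{ij}(e_ie_{n+j}^\top+e_{n+j}e_i^\top)$. By H\ref{h:noise} and H\ref{h:samp}, $\E|Z_{ij}|^m\le2\mu\pi\,m!\,\gamma^{-m}$. The hypothesis thus holds with $R=1/\gamma$, $V_{ij}=4\mu\pi\gamma^{-2}(e_ie_i^\top+e_{n+j}e_{n+j}^\top)$ and $v=4\mu\pi d/\gamma^2$. With probability at least $1-1/N$ we get $\norm Z\le C(\sqrt{\pi d\ell}+\ell)\le\lambda_L/2$.

For the other parts, let $\xi_e\ge0$ be independent scalar variables and let $\theta>0$. From $e^z\le1+ze^z$ and Markov's inequality, with probability at least $1-e^{-x}$,
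\begin{equation}\label{eq:chernoff}
\sum_e\xi_e\le\sum_e\E[\xi_ee^{\theta\xi_e}]+x/\theta .
\end{equation}

(b) With probability at least $1-1/N$ we have $\norm Z_\infty\le B:=4\ell/\gamma$. Take $\xi_{ij}=\omega_{ij}+Z_{ij}^2\mathbf 1\{|Z_{ij}|\le B\}$ and $\theta=\min(1,\gamma/(2B))$. Then $\theta\xi_{ij}\le1+\gamma|Z_{ij}|/2$, so $\E[\xi_{ij}e^{\theta\xi_{ij}}]\le C\pi$. Apply \eqref{eq:chernoff} to each of the $N$ lines with $x=2\ell$, and note that $x/\theta\le C\ell^2\le C\pi d$.

(c) Take $\xi_{ij}=|X(k)_{ij}|(\omega_{ij}+|Z_{ij}|)$, $\theta=\min(1,\gamma/2)$ and $x=3\ell$. The right side of \eqref{eq:chernoff} is at most $C(\pi d_X+\ell)\le\lambda_S/2$. There are at most $N^2$ values of $k$.

(d) Take $\xi_{ij}=\omega_{ij}\Gamma_{ij}^2$, $\theta=(a+a^2d/\tau)^{-2}$ and $x=\ell$. By \eqref{eq:diag0}, $\theta\xi_{ij}\le1$. Since $\pi\tau^2\ge d\ell$, we have $x/\theta\le C(\ell+\pi d)\le C\pi\tau^2$. The right side of \eqref{eq:chernoff} is thus at most $C\pi(\norm\Gamma_F^2+\tau^2)\le C\pi\Psi$.

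The failure probabilities add up to at most $5/N$. \qed

\subsection{Proof of Lemma~\ref{lem:prune}}

Fix $(i,j)\in\Omega$ and let $\psi(x)=g_j(x)-Y_{ij}x$. By H\ref{h:link}, $\inf\psi\ge\psi(M^0_{ij})-Z_{ij}^2/(2\sigma_-^2)$. If $\norm\alpha_\infty\le a$, then $|f(\alpha)_{ij}-M^0_{ij}|\le(1+2\nu)a$, so $\psi(f(\alpha)_{ij})\le\psi(M^0_{ij})+C(1+|Z_{ij}|)$. Therefore
\begin{equation}\label{eq:entryloss}
\psi(f(\alpha)_{ij})-\inf\psi\le C(1+Z_{ij}^2).
\end{equation}
By Lemma~\ref{lem:noise}(b), setting a line of any matrix $\Theta$ to zero increases $\cL(f(\alpha)+\Theta)$ by at most $C_2\pi d$, for a suitable $C_2\ge\max(1,a^2)$.

Suppose that $K(\Theta)_{uu}>\rho$. By Lemma~\ref{lem:lift}(iii), setting line $u$ to zero lowers $F$ by more than $\lambda_L\rho/2-C_2\pi d=C_2\pi d\ge\pi d$. Recompute $K$ for the new matrix and repeat as long as some diagonal entry exceeds $\rho$. The objective cannot decrease by more than $\epsilon$ in total, so there are at most $\epsilon/(\pi d)$ steps. \qed

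\section{Proof of Theorem~\ref{th:algo}}\label{app:algo}

\textbf{Statement (i).} Let $\Theta'$ be given by Lemma~\ref{lem:prune}. It agrees with $\Theta$ outside a set of at most $\epsilon/\pi$ entries. Clipping does not increase the error of any entry, and it leaves each error at most $2a$. Hence
\[
\norm{[\Theta]_a-\Theta^0}_F^2\le\norm{\Theta'-\Theta^0}_F^2+4a^2\epsilon/\pi .
\]
Now apply \eqref{eq:final} to $(\alpha,\Theta')$.

\medskip\noindent
\textbf{Statement (ii).} This is the usual conditional gradient argument. Let $\delta_t=F(\alpha^{(t)},\Theta^{(t)})-F(\hat\alpha,\hat\Theta)$. The optimality of $\alpha^{(t)}$ gives $\ip{G_t}{f(\hat\alpha-\alpha^{(t)})}+\lambda_S(\norm{\hat\alpha}_1-\norm{\alpha^{(t)}}_1)\ge0$. By convexity of $\cL$,
\[
\ip{G_t}{\hat\Theta-\Theta^{(t)}}+\lambda_L(\norm{\hat\Theta}_\star-\norm{\Theta^{(t)}}_\star)\le-\delta_t .
\]
Comparing with $F(0,0)$ shows that $\norm{\hat\Theta}_\star\le\bar R$. The matrix $S_t$ minimizes $\ip{G_t}S+\lambda_L\norm S_\star$ over $\norm S_\star\le\bar R$, so the display also holds with $S_t$ in place of $\hat\Theta$. Since $\cL$ is $\sigma_+^2$-smooth and $\norm{S_t-\Theta^{(t)}}_F\le2\bar R$,
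\[
\delta_{t+1}\le(1-\beta_t)\delta_t+2\sigma_+^2\bar R^2\beta_t^2 .
\]
By induction, $\delta_T\le8\sigma_+^2\bar R^2/(T+2)$ for $T\ge1$. Finally, \eqref{eq:entryloss} with $\alpha=0$ and Lemma~\ref{lem:noise}(b) give $\lambda_L\bar R\le C\pi d\min(n,p)$, that is, $\bar R\le Cnp/\tau$. \qed

\section{Proofs for the counterexamples}\label{app:counter}

Given disjoint sets $I_1,\dots,I_m$ of size $k$ and $J_1,\dots,J_m$ of size $h$ in $[n]$, let $A,B\in\R^{n\times m}$ have columns $\mathbf 1_{I_l}/\sqrt k$ and $\mathbf 1_{J_l}/\sqrt h$ respectively. These $2m$ columns are orthonormal.

\begin{Lemma}\label{lem:border}
Let $m\ge1$ be a power of $4$, and let $k\ge1$ be an integer with $4mk\le n$. There is $\Theta^0\in\mathcal M(2m)$, vanishing on a set $\mathcal B$ of $mk^2$ entries, with the following property. If $G\in\partial\norm\Theta_\star$ and $\sum_{\mathcal B}G_{ij}\le mk/5$, then $\norm{\Theta-\Theta^0}_F^2\ge a^2mkn/2500$.
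\end{Lemma}

\begin{proof}
There are $m\times m$ orthogonal matrices $O_1,O_2$ such that all entries of $O_1$, $O_2$ and $O_1O_2^\top$ are $\pm m^{-1/2}$. For $m=4$, take a normalized Hadamard matrix $O_1$ and $O_2=O_1\mathrm{diag}(1,1,1,-1)$. In general, take tensor powers.

Let $h=\lfloor n/(2m)\rfloor\ge n/(4m)\ge k$. Put $B_1=BO_1$, $B_2=BO_2$, $\zeta=a\sqrt{mkh}$ and
\[
\Theta^0=\zeta\,(AB_2^\top+B_1A^\top-B_1B_2^\top),\qquad\mathcal B=\bigcup_lI_l\times I_l .
\]
The three terms have disjoint supports, which avoid $\mathcal B$. Their nonzero entries, multiplied by $\zeta$, have sizes $a$, $a$ and $a\sqrt{k/h}$. Hence $\Theta^0\in\mathcal M(2m)$.

In the bases $(A,B_1)$ and $(A,B_2)$, the matrix $\Theta^0$ is $\zeta S\otimes I_m$, where
\[
S=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\qquad(S^\top S)^{1/2}=\frac1{\sqrt5}\begin{pmatrix}2&-1\\-1&3\end{pmatrix}.
\]
Write $|\Theta|=(\Theta^\top\Theta)^{1/2}$, $\Delta=\Theta-\Theta^0$ and $V=A+B_2$. Then $\Theta^0V=\zeta A$ and $A^\top|\Theta^0|V=\zeta I_m/\sqrt5$. By \eqref{eq:subdiff}, $G^\top\Theta=|\Theta|$. Consequently
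\[
\zeta A^\top G^\top A=A^\top G^\top\Theta^0V=\zeta I_m/\sqrt5+A^\top\big(|\Theta|-|\Theta^0|-G^\top\Delta\big)V .
\]
The trace of the left side is $(\zeta/k)\sum_{\mathcal B}G_{ij}\le\zeta m/5$. By Lemma~\ref{lem:lift}(i) and $\norm G\le1$, the trace of the last term is at most $4\sqrt{2m}\norm\Delta_F$ in absolute value. It follows that $\norm\Delta_F\ge\zeta\sqrt m/25$, and $\zeta^2\ge a^2kn/4$.
\end{proof}

In each application below, $R=-\nabla\cL(\hat M)$ at a solution, so that $R/\lambda_L\in\partial\norm{\hat\Theta}_\star$.

\subsection{Proof of Theorem~\ref{th:neg}(i)}

For both distributions, $\mathbb P(Y_{ij}=0)\ge p_a$ for some $p_a>0$ depending only on $a$. Let $g$ be the link, and put $c_0=\sqrt{p_a}\,g'(-a-1)/2$. Let $m$ be the largest power of $4$ not exceeding $\min(r/2,n/4)$, so that $m\ge r/16$. Take $\Theta^0$ from Lemma~\ref{lem:border} with
\[
k=\Big\lfloor\min\Big\{\frac n{4m},\ \frac{c_0}{50}\sqrt{\frac n\pi}\Big\}\Big\rfloor\ge1 .
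\]
On $\mathcal B$ we have $\E Y_{ij}\le1$. By the Markov and Chebyshev inequalities, with probability at least $3/4$ we have $\sum_{\mathcal B}\omega_{ij}Y_{ij}\le10\pi mk^2$ and at least $p_a\pi n^2/2$ zeros are observed. We work on this event.

Suppose that $\lambda_L\ge c_0\sqrt{\pi n}$. Since $g'\ge0$, we have $R_{ij}\le\omega_{ij}Y_{ij}$. Hence $\sum_{\mathcal B}R_{ij}/\lambda_L\le mk/5$, and Lemma~\ref{lem:border} gives the first bound.

Suppose that $\lambda_L<c_0\sqrt{\pi n}$. Then $\norm R_F^2\le n\lambda_L^2\le c_0^2\pi n^2$. At an observed zero with $|\hat\Theta_{ij}-\Theta^0_{ij}|\le1$ we have $|R_{ij}|\ge g'(-a-1)$, so there are at most $p_a\pi n^2/4$ such entries. At least $p_a\pi n^2/4$ entries therefore have an error larger than $1$. \qed

\subsection{Proof of Theorem~\ref{th:neg}(ii)}

We build a matrix $\Theta^*$ that differs from $\Theta^0$ only on a block, and show that the estimator follows $\Theta^*$ there. Write $\lambda=\lambda_L$.

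\paragraph{Construction.}
Let $b$ be the largest integer with $2\cdot3^b\le r$, and let $m=4^b$. Then $(r/6)^{\log4/\log3}\le m\le n^{1/10}$. The matrix
\[
Q=(I_4-\tfrac14\mathbf{11}^\top)^{\otimes b}
\]
is an orthogonal projector of rank $3^b$, and its entries have absolute values in $[1/m,1]$. Its sign pattern $(2I_4-\mathbf{11}^\top)^{\otimes b}$ is a Hadamard matrix, of operator norm $\sqrt m$. Such low-rank realizations of Hadamard patterns are familiar from the study of sign rank; see \cite{forster} for background.

Take $k=\lfloor\lambda/(30\sqrt m)\rfloor$ and $h=\lfloor n/(2m)\rfloor$. For large $n$ we have $1\le k\le h$, $h/k\ge n^{7/20}$ and $\lambda^2/(kh)\le Cn^{-1/4}$. Let $\mathcal I=\bigcup_lI_l$ and
\[
U=\tfrac16A+\tfrac{\sqrt{35}}6B,\qquad P=UQU^\top,\qquad\Theta^*=a\sqrt{kh}\,P .
\]
The matrix $P$ is an orthogonal projector. Its restriction to $\mathcal I\times\mathcal I$ is $P_{\mathcal I}=AQA^\top/36$, and its other entries are at most $1/\sqrt{kh}$ in absolute value. So $\Theta^0=a\sqrt{kh}\,(P-P_{\mathcal I})$ belongs to $\mathcal M(r)$.

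On $\mathcal I\times\mathcal I$ we have $\Theta^0_{ij}=0$ and $|\Theta^*_{ij}|\ge a\sqrt{h/k}/(36m)\ge\log n$. The matrix $\Xi=g'(\Theta^0)-g'(\Theta^*)$ is supported on this block, where its entries are within $1/n$ of $-\sign(\Theta^*_{ij})/2$. Hence
\begin{equation}\label{eq:xi}
\norm\Xi\le k\sqrt m/2+1\le\lambda/30,\qquad\norm\Xi_F\ge mk/4\ge2^b\lambda/240 .
\end{equation}

\paragraph{A subgradient at $\Theta^*$.}
Let $H=(6/\sqrt{35})\,BQU^\top$. Then $PH=P$, $\norm H\le2$ and $\rank(H)=3^b$. The rows of $H$ have norms at most $2/\sqrt h$, and those indexed by $\mathcal I$ vanish.

The matrix $Z=Y-g'(\Theta^0)$ has independent centered entries in $[-1,1]$. Its operator norm is therefore at most an absolute constant times $\sqrt n$ with probability at least $9/10$ \cite[Theorem 4.4.5]{vershynin}. Together with Hoeffding's inequality, this shows that with probability at least $3/4$,
\[
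\norm Z\le\lambda/30,\qquad\norm{HZ}_\infty+\norm{ZH^\top}_\infty\le C\sqrt{(\log n)/h}.
\]
On this event, let $E=Y-g'(\Theta^*)=Z+\Xi$ and $T=E-\lambda P_{\mathcal I}$, so that $\norm T\le\lambda/10$. The matrix $W=(I-H)T(I-H)^\top$ satisfies $PW=WP=0$ and $\norm W\le\lambda$. By \eqref{eq:subdiff}, $\lambda P+W\in\lambda\,\partial\norm{\Theta^*}_\star$. The difference
\[
\eta=\lambda P+W-E=\lambda(P-P_{\mathcal I})-HT-TH^\top+HTH^\top
\]
vanishes on $\mathcal I\times\mathcal I$ and satisfies $\norm\eta_F^2\le C3^b\lambda^2$. The lines of $T-Z=\Xi-\lambda P_{\mathcal I}$ have norms at most $\sqrt{mk}+\lambda/\sqrt k\le2\lambda/\sqrt k$. Therefore
\[
\norm\eta_\infty\le C\big(\lambda/\sqrt{kh}+\sqrt{(\log n)/h}+\lambda/h\big)\le Cn^{-1/8}.
\]

\paragraph{Comparison with $\Theta^*$.}
Let $\mathsf D(x,y)=g(x)-g(y)-g'(y)(x-y)$. The subgradient inequality gives
\[
0\ge F(\hat\Theta)-F(\Theta^*)\ge\sum_{i,j}\big\{\mathsf D(\hat\Theta_{ij},\Theta^*_{ij})+\eta_{ij}(\hat\Theta_{ij}-\Theta^*_{ij})\big\}.
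\]
For $|y|\le a$ we have $\mathsf D(x,y)\ge c\min\{(x-y)^2,|x-y|\}$. As $\norm\eta_\infty\le c$ for large $n$, each term outside $\mathcal I\times\mathcal I$ is at least $-C\eta_{ij}^2$. On $\mathcal I\times\mathcal I$ we use $\eta_{ij}=0$ and $\mathsf D(x,y)\ge2(g'(x)-g'(y))^2$, which holds because $g''\le1/4$. Thus
\[
\sum_{\mathcal I\times\mathcal I}\big(g'(\hat\Theta_{ij})-g'(\Theta^*_{ij})\big)^2\le C3^b\lambda^2 .
\]
By \eqref{eq:xi} and the triangle inequality, the restriction of $g'(\hat\Theta)-g'(\Theta^0)$ to the block has Frobenius norm at least $(2^b/240-C3^{b/2})\lambda$. This is at least $c\sqrt m\,\lambda$ once $r$ exceeds a constant. The bound for $[\hat\Theta]_a$ follows, because $\Theta^0$ vanishes on the block and $|g'(x)-g'(0)|\le C\min(|x|,a)$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

(i) Take $\Theta^0$ from Lemma~\ref{lem:border} with $m=1$ and $k=\lceil C\ell/\pi\rceil$, where $C$ is so large that $a^2kn/2500>2C_1\tau^2$. Then $4k\le n$ for large $n$, since $\pi n\ge\ell^2$. On the event of Theorem~\ref{th:main} the conclusion of the lemma fails, so $\sum_{\mathcal B}R_{ij}>\lambda_Lk/5$. By Markov's inequality, with probability at least $9/10$,
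\[
\sum_{\mathcal B}R_{ij}\le\max(1,\norm{\hat\Theta}_\infty)\sum_{\mathcal B}\omega_{ij}(1+|Y_{ij}|)\le20\pi k^2\max(1,\norm{\hat\Theta}_\infty).
\]
Hence $\max(1,\norm{\hat\Theta}_\infty)\ge\lambda_L/(100\pi k)\ge c\sqrt{\pi n/\ell}$, and the right side exceeds $1$ for large $n$.

(ii) Optimality in $\alpha$ gives $|R_{ij}|\le\lambda_S\omega_{ij}$. Choose $m$ as in the proof of Theorem~\ref{th:neg}(i), and take $\Theta^0$ from Lemma~\ref{lem:border} with $k=\lfloor\min\{n/(4m),\ \lambda_L/(50\pi\lambda_S)\}\rfloor\ge1$. With probability at least $9/10$ we have $\sum_{\mathcal B}\omega_{ij}\le10\pi mk^2$. Then $\sum_{\mathcal B}R_{ij}/\lambda_L\le mk/5$, and the lemma gives the claim. \qed

\end{document}
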